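# Metastable Beliefs and the Wulff Crystal: the Spinodal of Block Bethe Approximations for the Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bethe approximations of the ferromagnetic Ising model have metastable equilibria, magnetized against the external field. Their range of existence is determined when regions are built from cubes of side $L\to\infty$. For the nearest-neighbour model in dimension $d\ge2$, at any fixed temperature below critical, an equilibrium in the minus phase persists up to the field $\lambda_*/(2\beta m^*L)$, to leading order, and no further. Here $m^*$ is the true spontaneous magnetization, and $\lambda_*$ is the Cheeger constant of a tree of unit cubes for the true surface tension. In the plane at all these temperatures, and for $d\ge3$ at sufficiently low temperature, the branch ends at a singular belief, where the magnetization jumps from $-m^*$ to $m^*$ up to $o(1)$. In the plane, $\lambda_*$ is computed exactly from the Wulff crystal.

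## I. INTRODUCTION

The Gibbs variational principle of a finite system has one solution, whereas its Bethe-Kikuchi approximations may have several. Peltre [1] describes these solutions as intersections of two constraint surfaces, and locates their jumps on the singular set where the surfaces are tangent. He remarks that their coexistence resembles supercooling and metastability. This raises a quantitative question: as regions grow, what do the singularities measure in the system being approximated?

We answer it for the Ising ferromagnet below its critical temperature, when messages are exchanged between cubic blocks of side $L$. The minus phase is lost at the field

$$h\sim\frac{\lambda_*}{2\beta m^*L},\qquad \lambda_*=\inf_A\frac{\text{surface energy of }A}{\text{volume of }A},$$

where $A$ ranges over droplets in a space made of unit cubes glued along a tree. The magnetization and the surface energy are those of the exact model on $\mathbb Z^d$. The threshold is thus a nucleation threshold, with the approximation determining the space in which droplets grow.

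When $d=2$, or when the temperature is low enough, we prove that the transition is a single macroscopic jump from a singular belief. In the plane, $\lambda_*$ is the width of the centred axis-parallel strip that cuts an area $\lambda_*^2$ out of the Wulff crystal.

### *A. Related work*

Fixed points of belief propagation (BP) are the critical points of the Bethe free energy [2]. Its block version is used to contract tensor networks, and is tested on the Ising model in [3]. Convergence of cluster free energies was studied by Schlijper [4] and is reviewed in [5]. Such results concern global minima and do not locate the end of a metastable branch. The Hessian and the fixed points of a given graph are studied in [1, 6, 7].

For $L=1$, the spinodal is the classical critical field of the Ising model on a regular tree [8, ch. 12]. Jonasson and Steif [9] proved that nonamenable graphs of bounded degree have coexisting phases in a nonzero field at low temperature. That spinodals depend on a coarse-graining length is a familiar heuristic [10].

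The closest rigorous results are those of Schonmann and Shlosman [11]. They found the threshold of order $1/L$ for a planar box with frozen minus boundary, and related metastable lifetimes to Wulff droplets. In our problem the boundary condition is self-consistent, and droplets covering arbitrarily many blocks must be controlled at fixed $L$. We know of no earlier sharp asymptotics for the spinodal of block Bethe approximations.

Our main external input is the surface large deviation principle [12–16], stated as theorem 1. We also borrow three ideas:

- viewing BP equilibria as Gibbs states on a cover [17];
- taking local limits of measures conditioned on their magnetization [18];
- bounding free energy differences by disagreements on a surface [19].

### *B. Methods and Results*

Two steps carry the argument. The FKG inequality first transfers the large deviation principle from one cube to covering spaces, with an error per block independent of their size. Finite expander covers then produce metastable states on the infinite cover.

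- Section II constructs the minimal equilibrium.
- Section III shows that macroscopic profiles locally minimize a droplet energy.
- Section IV contains the results: the threshold (theorem A), the singular jump (theorem B) and the planar formula (theorem C).

The longer proofs are in the appendices.

### *C. Notations*

Fix $d\ge2$ and $\beta>\beta_c(d)$. The hamiltonian is $H=-\sum_{ij}\sigma_i\sigma_j-h\sum_i\sigma_i$, the first sum being over edges. We write

$$N=L^{d-1},\qquad \lambda=2\beta m^*Lh,$$

and call $\lambda$ the *reduced field*.

The surface tension $\tau$ includes the factor $\beta$. It extends to a norm on $\mathbb R^d$ with the symmetries of the cube [14]. Hence, with $\tau_1=\tau(e_1)$,

$$\tau_1|\nu|_\infty\le\tau(\nu)\le\tau_1|\nu|_1.\tag{1}$$

Sets are taken up to null sets. We write $|A|$ for volume and $P(A;Y)=\int_{Y\cap\partial^*A}\tau(\nu)$ for surface energy in $Y$, omitting $Y$ when it is the whole space. We use the standard compactness, lower semicontinuity and slicing properties of $P$ [20], its submodularity

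$$P(A\cup A')+P(A\cap A')\le P(A)+P(A'),\tag{2}$$

and the isoperimetric inequality in an open unit cube $B$,

$$P(A;B)\ge c_d\,\tau_1\min(|A\cap B|,|B\setminus A|)^{1-1/d}.\tag{3}$$

Constants $C$ depend only on $d$, $\beta$ and a bound on $\lambda$, unless a subscript indicates otherwise.

## II. BLOCK BELIEFS AND COVERING LATTICES

### *A. The Bethe principle on blocks*

Cut the torus $\Omega=(\mathbb Z/kL\mathbb Z)^d$, $k\ge3$, into cubic blocks of side $L$. Let the hypergraph $K$ consist of the unions of two adjacent blocks, the blocks, and $\varnothing$. Its Bethe-Kikuchi coefficients are $c_{\rm a}=1$ on pairs and $c_{\rm a}=1-2d$ on blocks. On the polytope $\Gamma_0$ of positive consistent beliefs, the Bethe free energy is

$$\check{\mathcal F}(p,h)=\mathbb E_p[H]-\beta^{-1}\sum_{{\rm a}\in K}c_{\rm a}S(p_{\rm a}).$$

**Definition 1.** An *equilibrium* is a critical point of $\check{\mathcal F}(\cdot,h)$. It is *singular* if the Hessian on $\Gamma_0$ is degenerate there.

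Equilibria are the stationary beliefs of BP and of isothermal diffusion [1, 2]. Singularity is the tangency condition of [1]. Indeed, up to a constant factor, the Hessian is the differential of the map sending a belief to the hamiltonian for which it is critical.

Let $f=\beta k^{-d}\check{\mathcal F}$ be the reduced free energy per block. If $p$ is an equilibrium and $q\in\Gamma_0$, the term linear in $q-p$ vanishes, so that

$$f(q,h)-f(p,h)=k^{-d}\sum_{\rm a}c_{\rm a}\,D(q_{\rm a}\Vert p_{\rm a}),\tag{4}$$

where $D$ is relative entropy.

### *B. The minimal equilibrium*

Consider a $2d$-regular graph whose edges are oriented and labelled by $1,\dots,d$, with one incoming and one outgoing edge of each label at every vertex. Place a unit cube on each vertex. Along an edge labelled $i$, glue the face $x_i=1$ to the face $x_i=0$. Finally remove the faces of codimension at least two, which we call *ridges*.

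The result is a flat manifold $Y$, called a *cover*. The same gluing of lattice cubes of side $L$ gives a $2d$-regular graph $Y_L$. When the labelled graph is the tree, we write $X$ and $X_L$.

A *window* is the interior of the union of the blocks of a finite subtree. *Invariance* refers to the lifts to $X$ of all isometries of the unit grid of $\mathbb R^d$. These include the reflections across faces.

**Proposition 2.**

(a) *Every equilibrium consists of marginals of a Gibbs state on $X_L$.*

(b) *The minimal Gibbs state $\mu_h^-$ on $X_L$ defines an equilibrium $p_h^-$. This state is invariant and positively associated, and it is nondecreasing and left-continuous in $h$.*

(c) *If $h\mapsto p^-_h$ is discontinuous at $h_0$, then $p^-_{h_0}$ is singular.*

*Proof.* Stationary messages lift to a boundary law on the tree of blocks, which gives (a) [8, 17].

Start BP from the messages sent by frozen minus blocks. Its iterates compute marginals of growing windows with minus boundary condition. These converge monotonically by FKG, as do the marginals of the half-trees that define the messages. The limit is a fixed point, and the properties in (b) are the usual ones of the minus state.

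If $p^-_{h_0}$ is nonsingular, the implicit function theorem gives equilibria $q_h\to p^-_{h_0}$ as $h\downarrow h_0$. The stochastic inequalities $p^-_{h_0}\le p^-_h\le q_h$ then give right-continuity, proving (c). ∎

We denote by $m_L(h)$ the magnetization per site of $p_h^-$. It is the least magnetization of any equilibrium, and does not depend on $k$.

## III. SURFACE ENERGY PRINCIPLES

### *A. Phase coexistence in a cube*

Let each lattice site occupy a cube of side $1/L$. The *profile* of a configuration is the step function

$$u=\frac{\sigma+m^*}{2m^*}.$$

The external field contributes the weight $\exp(\lambda N\int u)$. Profiles lie in a fixed ball of $L^\infty$, which is compact and metrizable for weak convergence on each block. We identify sets with their indicators.

For $A$ in an axis-parallel cube $Q\subset\mathbb R^d$, put $P^-(A)=P(A;\mathbb R^d)$ and $P^+(A)=P(Q\setminus A;\mathbb R^d)$.

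**Theorem 1** (surface large deviations [12–16]). *Under the zero-field Ising measure on $LQ$ with $\pm$ boundary condition, $u$ satisfies a large deviation principle of speed $N$. Its rate function is $P^\pm(A)$ at $u=1_A$, and is infinite at all other profiles.*

The statement for local averages in $L^1$ implies this weak form. The results of [16] remove the restrictions on $\beta>\beta_c$ in the original proofs. We suppress the rounding of cubes to lattice cubes, which changes the exponents below by $o(N)$ per block.

Let $\mathcal E^\pm(A)=P^\pm(A)-\lambda|A|$. At reduced fields tending to $\lambda$, Varadhan's lemma gives, for bounded $\psi$,

$$\frac1N\ln\mu_Q^\pm\big[e^{-N\int\psi u}\big]\longrightarrow\min\mathcal E^\pm-\min_A\Big(\mathcal E^\pm(A)+\int_A\psi\Big).\tag{5}$$

Two consequences hold for large $L$, uniformly in the boundary condition $\eta$.

First, let $\mathcal K_R$ be the compact family of subsets of a block $B$ with $P(A;B)\le R$. Changing the boundary condition or the field changes probabilities by at most a factor $e^{CN}$. So every fixed neighbourhood $\mathcal O$ of $\mathcal K_R$ satisfies

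$$\mu_B^\eta(u\notin\mathcal O)\le e^{-(R-C)N}.\tag{6}$$

Second, for a cube $Q$ of side $s\le1$ and fixed $t\ge\lambda\ge0$,

$$e^{-Cs^{d-1}N}\le\mu_Q^\eta\big[e^{-tN\int_Qu}\big]\le e^{o(N)},\tag{7}$$

with $C$ independent of $t$. Indeed, FKG places the expectation between its values for $\eta=\pm$, to which (5) applies.

### *B. Droplets in the tree of cubes*

**Definition 3.** The *droplet energy* is $\mathcal E(A)=P(A)-\lambda|A|$. The *Cheeger constant* of $X$ is

$$\lambda_*=\inf P(A)/|A|,$$

over sets of positive volume contained in finitely many blocks. A set $E\subset X$ is a *local minimizer* if no compactly supported modification lowers its energy, computed in a window containing the modification.

The grid cubes of side $\varepsilon$ that touch the ridges have total boundary area $O(\varepsilon)$ per block. It is therefore immaterial in these definitions whether droplets and modifications may reach the ridges.

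Let $\kappa=\min_\nu\tau(\nu)/(\tau_1|\nu|_1)$. By (1), $\kappa\ge1/d$.

**Proposition 4.** *One has $\kappa(2d-2)\tau_1\le\lambda_*\le(2d-2)\tau_1$.*

*Proof.* A window of $n$ blocks has $(2d-2)n+2$ exposed faces, which gives the upper bound.

Root the tree. Let $z$ be the vector field whose component $z_i$ is an affine function of $x_i$ on each block, with unit flux through every face directed away from the root. Then $|z|_\infty\le1$ and $\operatorname{div}z\ge2d-2$. The Gauss formula gives $(2d-2)|A|\le P(A)/(\kappa\tau_1)$. ∎

### *C. Locality of the surface energy*

Let $Y$ be a window or a finite cover. Let $\mu$ be an Ising measure on $Y_L$ at a reduced field tending to $\lambda\ge0$, with any boundary condition if $Y$ is a window. For $E\subset Y$ and $g>0$, define

$$\Delta(u,E)=\int_{Y\setminus E}u+\int_E(1-u),\qquad Z_g(E)=\mu\big[e^{-gN\Delta(u,E)}\big],$$

$$\mathcal E_g(E)=\min_{A\subset Y}\big(P(A;Y)-\lambda|A|+g|A\triangle E|\big).$$

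The function $\Delta$ is affine in $u$, and $\Delta(1_A,E)=|A\triangle E|$. The weight in $Z_g(E)$ is thus a magnetic field pinning the profile to $E$.

**Lemma 5.** *Let $Q\subset Y$ be an embedded cube of side $3\varepsilon$, and let $Q_0$ be its central cube of side $\varepsilon$. If $E\subset E'$ have finite perimeter and $E'\setminus E\subset Q_0$, then*

$$\Big|\frac1N\ln\frac{Z_g(E')}{Z_g(E)}+\mathcal E_g(E')-\mathcal E_g(E)\Big|\le\frac{C_\varepsilon}{g}\big(1+P(E;Q)+P(E';Q)\big)+o(1).$$

*The term $o(1)$, as $L\to\infty$, may depend on $g$, $\varepsilon$, $E\cap Q$ and $E'\cap Q$. It does not depend on $Y$, on the boundary condition, or on $E\setminus Q$.*

The proof is in appendix A.

**Proposition 6.** *Take Gibbs states on $X_L$ at reduced fields tending to $\lambda\ge0$. Every point in the support of a limit law of their profiles is a local minimizer.*

*Proof.* By (6), every such point is a set $E$ of finite perimeter in each block. Suppose that a modification $E'$, compactly supported in a window $Y$, lowers its energy by $3c>0$.

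Choose a fine grid. Pass from $E$ to $E\cup E'$, and then to $E'$, one grid cube at a time. By lower semicontinuity, $\mathcal E_g$ tends to the energy in $Y$ as $g\to\infty$. Summing lemma 5 therefore gives

$$Z_g(E)\le e^{-2cN}Z_g(E')$$

for $g$ large and then $L$ large.

The function $\Delta(\cdot,E')$ is continuous, bounded, and nonnegative on sets. Applying (6) with arbitrarily large $R$ gives $Z_g(E')\le e^{o(N)}$. The neighbourhood $\{g\Delta(u,E)<c\}$ of $E$ then has probability at most $e^{-cN+o(N)}$, a contradiction. ∎

In particular, at bounded reduced fields all limiting magnetizations lie in $[-m^*,m^*]$.

## IV. METASTABLE EQUILIBRIA

### *A. The nucleation threshold*

**Theorem A.** *Let $d\ge2$ and $\beta>\beta_c(d)$. Fix $\lambda\ge0$, set $h=\lambda/(2\beta m^*L)$, and let $L\to\infty$.*

(i) *If $\lambda<\lambda_*$, then $m_L(h)\to-m^*$.*

(ii) *If $\lambda>\lambda_*$, then $\liminf m_L(h)\ge-m^*+2\theta_dm^*$, where $\theta_d>0$ depends only on $d$.*

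Part (i) does not follow from proposition 6, because the full set $X$ is also a local minimizer. It requires a bound on droplets of all sizes at once, and is proved in appendix B.

*Proof of (ii).* By monotonicity we may assume $\lambda\le2d\tau_1$. Some compact $D\subset X$ contains a set of negative energy. Among the minimizers of $\mathcal E$ over subsets of $D$, choose one, $A$, of least volume.

Every local minimizer $E$ contains $A$. Otherwise (2) would give

$$\mathcal E(E\cup A)-\mathcal E(E)\le\mathcal E(A)-\mathcal E(A\cap E)<0.$$

Since $P(A)<2d\tau_1|A|$, inequality (3) forces $|A\cap B|\ge\theta_d$ for some block $B$. Proposition 6 and the invariance of $\mu_h^-$ conclude. ∎

### *B. Singularities*

Define the *spinodal field* by

$$h_L=\sup\{h: m_L(h)<0\}.$$

It is the supremum of the fields at which a negatively magnetized equilibrium exists.

**Theorem B.** *Assume either that $d=2$ and $\beta>\beta_c$, or that $d\ge3$ and $\beta$ exceeds a sufficiently large constant $\beta_d$. Then, as $L\to\infty$:*

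(i) *$Lh_L\to\lambda_*/(2\beta m^*)$.*

(ii) *$m_L(h_L)\to-m^*$, whereas the right limit $m_L(h_L+)$ tends to $m^*$.*

(iii) *The belief $p^-_{h_L}$ is singular for all large $L$.*

(iv) *The reduced free energy per block $f$ drops by $(\lambda_*+o(1))L^{d-1}$ at this jump.*

The proof rests on two lemmas, proved in appendices C and D. The additional temperature restriction is used only in the second.

Put $f_0=f(p_0^-,0)$.

**Lemma 7.** *Let $p_L$ be invariant equilibria at reduced fields tending to $\lambda$, whose profile laws converge.*

- *If $\varnothing$ is in the support of the limit, then $f(p_L,h)=f_0+\lambda N/2+o(N)$.*
- *If $X$ is in the support of the limit, then $f(p_L,h)=f_0-\lambda N/2+o(N)$.*

**Lemma 8.** *Under the assumptions of theorem B, there is $\lambda_1>\lambda_*$ such that, for $\lambda\in[\lambda_*,\lambda_1]$, the only invariant local minimizers are $\varnothing$ and $X$.*

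*Proof of theorem B.* Consider equilibria whose Gibbs states are invariant and positively associated, at reduced fields tending to $\lambda\in[\lambda_*,\lambda_1]$. We claim that every limit law is the point mass at $\varnothing$ or at $X$.

Let $E$ have such a law, and put

$$E_+=\{\mathbb E1_E>0\},\qquad E_-=\{\mathbb E1_E=1\}.$$

These sets are invariant, and $E_-\subset E\subset E_+$ almost surely.

Both belong to the support. To see this for $E_+$, fix a window $Y$ and $\varepsilon>0$. Finitely many sets $E_1,\dots,E_n$ of the support cover $E_+\cap Y$ up to volume $\varepsilon$. Each function

$$u\mapsto\Big(\varepsilon/n-\int_{E_i\cap Y}(1-u)\Big)_+$$

is continuous, increasing, and of positive expectation. Positive association passes to the limit, so their product has positive expectation. Thus $|(E_+\setminus E)\cap Y|<2\varepsilon$ with positive probability. Taking complements treats $E_-$.

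By proposition 6 and lemma 8, each of $E_\pm$ is $\varnothing$ or $X$. Since $\lambda>0$, lemma 7 prevents both from lying in the support. Hence $E_-=E_+$, which proves the claim.

For $\lambda\in(\lambda_*,\lambda_1]$, theorem A(ii) excludes $\varnothing$, so $m_L\to m^*$. Together with theorem A(i), this proves (i).

Now apply the claim to $p^-_{h_L}$ and to its right limit, which is also an equilibrium at $h_L$. Their magnetizations satisfy $m_L(h_L)\le0\le m_L(h_L+)$, so (ii) follows. Proposition 2(c) gives (iii), and lemma 7 gives (iv). ∎

### *C. The planar lattice*

For $d=2$, the surface tension is the support function of the Wulff crystal [21]

$$W=\{(x,y):\cosh x+\cosh y\le\cosh2\beta\coth2\beta\}.$$

Its boundary is smooth and has positive curvature. One has $\tau_1=2\beta+\ln\tanh\beta$ and $m^*=(1-\sinh^{-4}2\beta)^{1/8}$.

**Theorem C.** *For $d=2$ and $\beta>\beta_c$, the constant $\lambda_*$ is the unique solution in $(0,2\tau_1)$ of*

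$$\lambda^2=4\int_0^{\lambda/2}\operatorname{arcosh}\big(\cosh2\beta\coth2\beta-\cosh s\big)\,ds.\tag{8}$$

The proof is in appendix D. The infimum is approached by large trees of squares, with a Wulff arc bulging out of each exposed side.

Equation (8) gives $\lambda_*/\tau_1\to2$ as $\beta\to\infty$. As $\beta\downarrow\beta_c$, the rescaled crystal becomes a disc, and $\lambda_*/\tau_1\to2\sin\alpha\approx1.716$, where $2\alpha+\sin2\alpha=4\sin^2\alpha$.

## V. CONCLUSION

For the Ising ferromagnet, the end of the metastable branch of block BP measures the exact surface tension through an isoperimetric problem. Under the assumptions of theorem B, the hysteresis loop traced by the extremal equilibria converges, in the variables $(\lambda,m)$, to the boundary of the rectangle $[-\lambda_*,\lambda_*]\times[-m^*,m^*]$. Each of its two macroscopic jumps starts from a singular belief.

Three questions remain open.

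- For $d\ge3$ at intermediate temperatures, we locate the threshold but do not prove that it is a single complete jump. Lemma 8 is the only missing step.
- We do not exclude other singularities with vanishing effect on the magnetization, or prove uniqueness of the equilibrium above $h_L$.
- Hypergraphs that also correct for the loops around ridges lose the tree structure used here.

## APPENDIX A. LOCALITY PROOF

*Proof of lemma 5.* Condition on the spins $\eta$ outside $Q$. The pinning weights for $E$ and $E'$ agree there. Hence $Z_g(E')/Z_g(E)$ is a weighted average of the corresponding ratios $R(\eta)$ inside $Q$.

Each $R(\eta)$ is the expectation of the increasing function

$$\exp\Big(gN\int_{E'\setminus E}(2u-1)\Big)$$

under a ferromagnetic measure with boundary condition $\eta$ and an inhomogeneous field. FKG gives $R(-)\le R(\eta)\le R(+)$. By (5),

$$N^{-1}\ln R(\pm)\to\mathcal E_g^\pm(E)-\mathcal E_g^\pm(E'),$$

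where $\mathcal E_g^\pm(E)=\min_{A\subset Q}\big(\mathcal E^\pm(A)+g|A\triangle(E\cap Q)|\big)$. This is the only limit in $L$, which explains the stated uniformity.

It remains to compare the increments of $\mathcal E_g^\pm$ and $\mathcal E_g$. Put $b=1+P(E;Q)+P(E';Q)$. Let $A$ attain $\mathcal E_g(E)$, and let $A'$ attain $\mathcal E_g^\pm(E')$. Replacing them inside $Q$ by $E$ and $E'$ gives competitors, so

$$|(A\triangle E)\cap Q|+|(A'\triangle E')\cap Q|\le Cb/g.$$

Thus $A$ and $A'$ differ in $Q\setminus Q_0$ by a volume at most $Cb/g$. By slicing, they differ on the boundary of some intermediate concentric cube by an area at most $C_\varepsilon b/g$.

Exchange their parts inside that cube. This produces competitors for $\mathcal E_g(E')$ and $\mathcal E_g^\pm(E)$, and yields

$$\mathcal E_g(E')+\mathcal E_g^\pm(E)\le\mathcal E_g(E)+\mathcal E_g^\pm(E')+C_\varepsilon b/g.$$

Exchanging the roles of $E$ and $E'$ gives the reverse estimate. ∎

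## APPENDIX B. METASTABILITY PROOFS

We first find finite covers whose small subsets almost satisfy the isoperimetric inequality of $X$. Below, $M$ denotes the number of blocks of the cover.

**Lemma 9.** *For every $\lambda'<\lambda_*$, there are $\delta_0>0$ and finite covers, with block graphs of arbitrarily large girth, in which*

$$P(A)\ge\lambda'|A|\qquad\text{whenever }|A|\le\delta_0M.$$

*Proof.* Fix a small $\gamma>0$, and then $\varepsilon>0$ much smaller than $\gamma$. There is $\alpha>0$ such that, in a random $2d$-regular graph, every set of $s\le\alpha M$ vertices spans at most $(1+\varepsilon)s$ edges, with probability tending to one [22, §4.6]. Any fixed lower bound on the girth holds with positive limiting probability [23].

Choose graphs with both properties and with girth at least $1/\varepsilon$. Petersen's 2-factor theorem provides the edge labels. Put $\delta_0=\alpha\gamma/3$.

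Let $S$ be the set of blocks with $|A\cap B|>\gamma$, so that $\#S\le|A|/\gamma$. Repeatedly add any block joined to the current set by at least two edges. After $2\#S$ additions, we would have $3\#S$ blocks spanning at least $4\#S$ edges, which is impossible if $S\neq\varnothing$. The process therefore ends at a set $\bar S$ with $\#\bar S\le3\#S$. Every other block has at most one face in common with $\bar S$.

A component of $\bar S$ with $s$ blocks becomes a tree after cutting at most $\varepsilon s+1$ faces. If a cut is needed, the girth bound makes this number at most $2\varepsilon s$. Each resulting tree is a window of $X$, so the definition of $\lambda_*$ applies to the part of $A$ inside it. The cut faces contribute at most $12\varepsilon\tau_1|A|/\gamma$ to the surface energies of these parts.

Consider a face $\Phi$ between $\bar S$ and an outside block $B$. Integrate along the normal lines to $\Phi$ and use (1). The trace of $A$ from the side of $\bar S$ then contributes at most

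$$P(A;\Phi\cup B)+\tau_1|A\cap B|.$$

Each outside block is used at most once. Hence

$$\lambda_*|A\cap\bar S|\le P(A)+\tau_1|A\setminus\bar S|+12\varepsilon\tau_1|A|/\gamma.$$

By (3), $|A\setminus\bar S|\le C\gamma^{1/d}P(A)$. Therefore

$$(\lambda_*-12\varepsilon\tau_1/\gamma)\,|A|\le(1+C\gamma^{1/d})\,P(A),$$

which proves the lemma. ∎

*Proof of theorem A(i).* Fix $\lambda<\lambda'<\lambda_*$, covers $Y$ from lemma 9, and $0<\delta\le\delta_0/6$. Let $\mu$ be the Ising measure on $Y_L$, and put $\bar u=M^{-1}\int_Yu$. We claim that, for some $c>0$ and all large $L$, uniformly over these covers,

$$\mu(\delta\le\bar u\le2\delta)\le e^{-cMN}\mu(\bar u<\delta).\tag{9}$$

The parameters are chosen in this order: $\varepsilon$ small with $1/\varepsilon$ an integer, then $R$ large, then $g$ large, and finally $L$ large.

*Step 1: the reference weight.* Applying (7) successively to all blocks gives

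$$Z_g(\varnothing)\ge e^{-CMN},\qquad Z_t(\varnothing)\le e^{o(N)M}\quad\text{for fixed }t\ge\lambda.\tag{10}$$

Split the expectation $Z_g(\varnothing)$ according to whether $\bar u\ge\delta$, $-\varepsilon/g\le\bar u<\delta$, or $\bar u<-\varepsilon/g$. For every $j>0$,

$$Z_g(\varnothing)\le e^{-g\delta MN}+e^{\varepsilon MN}\mu(\bar u<\delta)+e^{-j\varepsilon MN}Z_{(j+1)g}(\varnothing).$$

For $g$ and $j$ large, (10) allows the first and last terms to be absorbed on the left. Thus

$$Z_g(\varnothing)\le2e^{\varepsilon MN}\mu(\bar u<\delta).\tag{11}$$

*Step 2: a finite description of profiles.* Divide each block $B$ into grid cubes of side $\varepsilon$. Its *core* is the union of those at sup-distance at least $2\varepsilon$ from the ridges. At most $C\varepsilon^{2-d}$ grid cubes lie outside the core.

Write $\Delta_U$ for $\Delta$ with its integrals restricted to $U$. For $E_0\in\mathcal K_R$, consider the open set of profiles on $B$ satisfying

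$$\Big|\int_Bu-|E_0|\Big|<\varepsilon,\qquad g\,\Delta_{\rm core}(u,E_0)<\varepsilon.\tag{12}$$

Finitely many of these open sets cover $\mathcal K_R$. Call a block *bad* if its profile lies in none of them. By (6) and (10), the probability of having more than $\varepsilon M$ bad blocks is at most

$$2^Me^{-(R-C)\varepsilon MN}\le e^{-MN}Z_g(\varnothing).\tag{13}$$

For any other configuration, record the bad blocks and one admissible $E_0$ for each good block. There are $e^{o(N)M}$ possible records.

Fix a record compatible with $\delta\le\bar u\le2\delta$. Let $U$ be the union of the cores of its good blocks, and let $E\subset U$ be given by the chosen sets $E_0$. Then

$$(\delta-C\varepsilon)M\le|E|\le3\delta M.$$

By (12), the probability of the record is at most $e^{\varepsilon MN}\mu[e^{-gN\Delta_U(u,E)}]$. Apply the lower bound in (7) successively to the bad blocks and to the remaining grid cubes outside $U$. Their total boundary area is at most $C\varepsilon M$, so

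$$\mu(\text{record})\le e^{C\varepsilon MN}Z_g(E).\tag{14}$$

*Step 3: the cost of a record.* Build $E$ from $\varnothing$ one grid cube at a time. The intermediate sets have perimeter at most $C_\varepsilon(R+1)$ in each tripled cube. Only finitely many local patterns occur, independently of $Y$. Since $\mathcal E_g(\varnothing)=0$, summing lemma 5 gives, for $g$ and then $L$ large,

$$Z_g(E)\le Z_g(\varnothing)\,e^{-N\mathcal E_g(E)+\varepsilon MN}.\tag{15}$$

If $g\ge2\lambda'$, then

$$\mathcal E_g(E)\ge(\lambda'-\lambda)|E|.\tag{16}$$

Indeed, for a competitor with $|A|\le2|E|$, use lemma 9 and $|A|\ge|E|-|A\triangle E|$. For a competitor with $|A|>2|E|$, use $|A\triangle E|\ge|A|/2$.

Combining (13)–(16) gives

$$\mu(\delta\le\bar u\le2\delta)\le Z_g(\varnothing)\big(e^{-MN}+e^{-((\lambda'-\lambda)\delta-C\varepsilon)MN}\big).$$

Together with (11), this proves (9) when $\varepsilon$ is small.

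*Step 4: passage to the tree.* Keep $L$ fixed. Condition $\mu$ on $\bar u\le2\delta$, root the cover at a uniformly random block, and let the girth tend to infinity. A subsequence converges locally to a measure on spin configurations of $X_L$.

Given the spins outside a fixed window, the constraint affects the law inside only when $\bar u$ is within $O(1/M)$ of $2\delta$. By (9), this has vanishing probability. The limit is therefore a Gibbs state at field $h$.

Again by (9), its expected value of $\int_Bu$ on the root block is at most $\delta$. The same bound holds for the minimal state $\mu_h^-$. Thus $m_L(h)\le-m^*+2\delta m^*$ for all large $L$. Letting $\delta\to0$ concludes. ∎

## APPENDIX C. FREE ENERGY OF A PHASE

*Proof of lemma 7.* We treat the case of $X$, allowing $h$ of either sign. The other case then follows by reversing all spins.

Let $\mu$ be the Gibbs state of $p_L$. Let $\mu'$ be the zero-field plus state, and let $q$ be its belief. By theorem A(i) at $\lambda=0$, the magnetization of $q$ tends to $m^*$, so

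$$f(q,h)=f_0-\lambda N/2+o(N).$$

By (4), it suffices to show that the relative entropy of $\mu'$ with respect to $\mu$, on two adjacent blocks, is $o(N)$.

Fix a small $\varepsilon>0$. Let $Y$ consist of these two blocks and their neighbours. Let $\Lambda_t$ consist of the two blocks and the first $t$ lattice layers of each neighbour. Put

$$\ell=\frac1T\sum_{t=1}^{T}\ln\frac{\mu'_{\Lambda_t}}{\mu_{\Lambda_t}},\qquad T=\lceil\varepsilon L\rceil.$$

The relative entropy in question is at most $\mu'[\ell]$. By convexity, $\mu[e^\ell]\le1$, so $\mu(\ell>\varepsilon N)\to0$.

Flipping a spin changes the $t$-th logarithm by at most $2\beta|h|$ if all neighbours of the spin lie in $\Lambda_t$, and by at most $C$ otherwise. Apart from $O(\varepsilon N)$ sites on the lateral rims of the layers, each site is on the boundary of at most one $\Lambda_t$. The oscillation of $\ell$ at a site is therefore at most $C$ on the rims and $C/(\varepsilon L)$ elsewhere. In particular,

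$$|\ell(\sigma)-\ell(\sigma')|\le C\varepsilon N+\frac{C}{\varepsilon L}\,\#\{i\in Y_L:\sigma_i\ne\sigma_i'\}.\tag{17}$$

Tile each block by lattice cubes of a fixed side $r$, and set the leftover spins to $+1$. Let $\pi$ be the product of the Ising measures on these cubes, with plus boundary condition and field $|h|$. It dominates both $\mu$ and $\mu'$ on $Y_L$. For $r$ large, its magnetization is at most $m^*+\varepsilon^2$, both in mean and with probability tending to one.

Couple $\sigma\sim\mu$ and $\sigma'\sim\pi$ so that $\sigma\le\sigma'$. Since $X$ is in the support of the limit law, the magnetization of $\sigma$ on $Y_L$ exceeds $m^*-\varepsilon^2$ with probability bounded away from zero. Inequality (17) then shows that $\ell(\sigma')\le C\varepsilon N$ with probability bounded away from zero.

The Efron–Stein inequality and the oscillation bounds give $\operatorname{Var}_\pi\ell\le C_{r,\varepsilon}N$. Hence $\pi[\ell]\le C\varepsilon N$ for large $L$.

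Finally, couple $\mu'$ and $\pi$ monotonically. Their mean magnetizations differ by at most $2\varepsilon^2$, so (17) gives $\mu'[\ell]\le C\varepsilon N$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

## APPENDIX D. MINIMAL DROPLETS

*Proof of lemma 8 at low temperature.* Peierls' contour estimate gives $\tau(\nu)\ge(2\beta-C_d)|\nu|_1$, while $\tau_1\le2\beta$. Thus $\kappa\to1$ as $\beta\to\infty$. Assume $\kappa\ge1-1/(2d)$, and take $\lambda_1=2d\tau_1$.

Suppose that an invariant local minimizer $E$ has volume $\theta\in(0,1)$ per block. Let $a$ be the area of its trace on a face. By reflection symmetry, the traces from the two sides agree. Put $V=\sum_i|D_i1_E|(B)$. The identity

$$v(0)+v(1)-2\int_0^1v=\int_0^1(2x-1)\,Dv,$$

applied in each direction, gives $|a-\theta|\le V/(2d)$.

Compare $E$ with the sets obtained by emptying or by filling a window of $n$ blocks, and let $n\to\infty$. This yields

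$$P(E;B)-\lambda\theta\le(2d-2)\tau_1a,$$

$$P(E;B)+\lambda(1-\theta)\le(2d-2)\tau_1(1-a).$$

Now use $P(E;B)\ge\kappa\tau_1V$ and $\kappa(2d-2)\tau_1\le\lambda\le2d\tau_1$. We obtain

$$\frac V{2d}\le4d\,\theta,\qquad\frac V{2d}\le(2d-2)(1-\kappa)(1-\theta).$$

By (1) and (3), the first inequality bounds $\theta$ below by a positive constant depending only on $d$. The second gives $\theta\le C_d(1-\kappa)$. These bounds are incompatible for large $\beta$. ∎

*Proof of theorem C and of lemma 8 for $d=2$.* Write $w(s)=\max\{y:(s,y)\in W\}$, and define

$$\phi(\lambda)=\int_{-1/2}^{1/2}w(\lambda x)\,dx.$$

This function decreases strictly on $[0,2\tau_1]$, starting from $\tau_1$. So $2\phi(\lambda)=\lambda$, which is equation (8), has a unique solution $\lambda_0\in(0,2\tau_1)$.

Concavity gives $w(s)>\tau_1-s$ for $0<s<\tau_1$, whence $\lambda_0>4\tau_1/3$. Also $w(\lambda_0/2)<\phi(\lambda_0)=\lambda_0/2$. Therefore, for $\lambda\in[\lambda_0,2\tau_1)$,

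$$v\in\mathbb Z^2\setminus\{0\}\ \text{ and }\ \lambda v/2\in W\quad\Longrightarrow\quad v\in\{\pm e_1,\pm e_2\}.\tag{18}$$

Fix $\lambda$ in this range.

*Caps.* The *cap* over the side $[-\frac12,\frac12]\times\{0\}$ is the region

$$0\le y\le\big(w(\lambda x)-w(\lambda/2)\big)/\lambda.$$

Its height is less than $1/2$. By symmetry, every side of $X$ has two caps, one in each adjacent block.

The field $z=(\lambda x,w(\lambda x))$ takes values in $W$, has divergence $\lambda$, and satisfies $z\cdot\nu=\tau(\nu)$ on the arc of the cap. By the Gauss formula,

$$\text{surface energy of the arc}-\lambda\cdot\text{area of the cap}=\phi(\lambda).$$

Let $T^+$ be a window of $n$ blocks with a cap attached to each of its $2n+2$ exposed sides. Then

$$\mathcal E(T^+)=(2n+2)\phi(\lambda)-\lambda n.$$

This is negative for $\lambda>\lambda_0$ and $n$ large. Hence $\lambda_*\le\lambda_0$.

*Boundaries of minimizers.* Let $A$ be a local minimizer, or a minimizer of $\mathcal E$ among subsets of $T^+$. In the second case, the field $z$ shows that $T^+$ minimizes $\mathcal E$ in small balls. By (2), so does $A$, without any constraint.

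By planar regularity for smooth elliptic surface energies [24], $\partial A$ is an embedded curve in $X$ of constant anisotropic curvature $\lambda$. Its components are therefore arcs of translates of $\partial W/\lambda$, with $A$ on the inner side. In the constrained case, a component touching $\partial T^+$ is tangent to it, and so coincides with a cap arc.

Along any other component, parametrized by its normal angle $\alpha$, the second variation of $\mathcal E$ in a normal displacement $\psi$ is $\lambda\int(\psi'^2-\psi^2)\,d\alpha$. The normal thus turns by at most $\pi$. The component cannot be closed, and it must end at two removed corners.

Its chord is a nonzero vector of $\mathbb Z^2$ lying in $2W/\lambda$. By (18), it is a unit vector. Hence $\partial A$ is a disjoint union of cap arcs.

*The Cheeger constant.* Take $\lambda=\lambda_0$, and let $A$ minimize $\mathcal E$ among subsets of $T^+$. Let $S$ be the union of the $s$ blocks whose centres lie in $A$.

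The segment joining two adjacent centres meets only the two cap arcs of their common side. If exactly one of the centres lies in $A$, only the arc bulging out of $S$ occurs in $\partial A$. Otherwise both arcs occur, or neither does. It follows that $1_A$ is the sum of $1_S$ and the indicators of the caps whose arcs occur.

Since $S$ has at least $2s$ exposed sides,

$$\mathcal E(A)=\phi(\lambda_0)\cdot\#\{\text{arcs}\}-\lambda_0s\ge(2\phi(\lambda_0)-\lambda_0)s=0.$$

The sets $T^+$ exhaust $X$, so $\lambda_*\ge\lambda_0$. This proves theorem C.

*Invariant minimizers.* If the boundary of an invariant local minimizer contains one cap arc, it contains them all. The two caps on a side then form a component of the set, and removing that component lowers the energy by $2\phi(\lambda)>0$. The boundary is therefore empty, and the minimizer is $\varnothing$ or $X$. Lemma 8 holds with any $\lambda_1\in(\lambda_*,2\tau_1)$. ∎
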